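# Biased Likelihood Indices and the Minimax High-Probability Regret of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Becker (1982) showed that an unknown Markov chain can be controlled optimally in the long run by biasing the likelihood toward models with larger optimal reward. Mete et al. (2020) studied the expected regret of this Reward-Biased Maximum Likelihood Estimate (RBMLE). We ask how much regret is unavoidable, for any algorithm, when the guarantee must hold with a prescribed confidence.

We answer this to first order for every class of finite Markov decision processes that have a common support, have nonzero transition probabilities bounded below, and are irreducible under every policy. Let $L=\log(1/\delta)$, with $\log^2T\ll L\le T$. The smallest regret that can be guaranteed over $T$ steps with probability $1-\delta$ is $Tf(L/T)$, up to a factor $1+o(1)$ in $L$ and an additive $o(\sqrt{TL})$. The function $f$ is determined by a first-order differential inequality involving neither $T$ nor $\delta$. A deterministic algorithm that weights the models by a biased likelihood attains the bound.

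The result rests on a characterization of all the large deviation guarantees that learning rules can achieve. The RBMLE objective yields a convex solution of the inequality, and this solution is within a factor of two of optimal when the horizon is unknown.

**Keywords:** Reinforcement Learning; Markov Decision Process; Adaptive Control; Large Deviations

## 1. Introduction

A controller observes a chain on a finite set $X$ and chooses actions from a finite set $U$. Action $u$ in state $x$ leads to state $y$ with probability $\theta(x,u,y)$ and earns a known reward $r(x,u,y)\in[0,1]$. The controller knows only that $\theta$ lies in a class $\Theta$. Let $J^\star(\theta)$ be the optimal long-term average reward. The regret after $T$ steps is $TJ^\star(\theta)$ minus the reward actually collected. We study

$$R^\star(T,\delta):=\inf\big\{R:\ \text{some learning rule has } \mathbb P_\theta(\text{regret}>R)\le\delta \text{ for all }\theta\in\Theta\big\}.\tag{1}$$

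The early literature asked only for regret $o(T)$. Mandl (1974) obtained it by acting optimally for the maximum likelihood estimate, under an identifiability condition. Without that condition, only the closed-loop behavior is identified (Borkar and Varaiya, 1979). Kumar and Becker (1982) repaired this by adding to the log-likelihood a term that increases with $J^\star(\theta)$, such as $\alpha(t)J^\star(\theta)$, with $\alpha(t)\to\infty$ and $\alpha(t)=o(t)$. Mete et al. (2020) gave an $O(\log T)$ expected regret bound for a logarithmic $\alpha$.

For a fixed model, the best coefficient of $\log T$ in the expected regret is known (Lai and Robbins, 1985; Graves and Lai, 1997; Boone, 2025). Already in bandits, however, the algorithms that attain it have heavy regret tails (Fan and Glynn, 2021). Simchi-Levi et al. (2023) determined the order of the trade-off between expectation and tail for bandits, and showed that knowledge of the horizon matters.

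Minimax regret is known less precisely. For the unstructured class its order is known up to logarithms (Auer et al., 2009; Boone and Zhang, 2024), and Zamir et al. (2026) closed the logarithmic gap in the episodic case. For arbitrary classes of episodic problems, the decision-estimation coefficient gives upper and lower bounds that differ by logarithms and by the cost of estimating the model (Foster et al., 2021, 2023). The closest exact result that we know concerns another task: Komiyama et al. (2022) express the minimax error exponent of best-arm identification as a limit of multistage games.

Our starting point is a factorization. Let $n(t)$ be the vector of transition counts after $t$ steps. For every learning rule $\phi$,

$$\mathbb P_\theta(n(t)=n)=N_\phi(n)\,e^{\langle n,\log\theta\rangle},\tag{2}$$

where $N_\phi$ does not depend on $\theta$. One function therefore determines the regret distribution of $\phi$ in every model. Without control, the method of types evaluates this function (Csiszár, 1998). With control, the designer has a choice, and the question is which choices are possible.

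The contributions are as follows.

1. We show that $N_\phi\le e^{-G}$ is achievable on the exponential scale exactly when $G$ lies below a solution of the inequality $H(\nabla G)\le0$. Here $H$ is the optimal growth rate of an ordinary risk-sensitive control problem (Theorem 1).
2. We show that this inequality determines $R^\star(T,\delta)$ to first order for every class, whenever $\log(1/\delta)\gg\log^2T$. This covers regret levels nearly down to $\sqrt T\log T$ and is our main result (Theorem 2).
3. We characterize the best regret tails for rules that do not know the horizon. A regularized RBMLE with $\alpha(t)=\lambda t$ is within a factor of two of them (Theorem 3).

Several ideas are borrowed. Theorem 1 is a probabilistic counterpart of the theory of approachability (Blackwell, 1956; Vieille, 1992; Spinat, 2002), and we update at returns to a fixed state as do Shimkin and Shwartz (1993). The algorithm uses the extremal aiming of Krasovskii and Subbotin (1988). Dupuis and Wang (2007) use differential inequalities in a similar way to design importance samplers. The proof of Theorem 2 doubles variables as in Crandall and Lions (1984). Its new ingredient is a penalty whose second-order error is absorbed by the information in the data. This reduces the additive error in log-probability from a power of $T$ to $O(\log^2T)$.

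## 2. System Model

Let $\Pi_{sd}$ be the set of stationary deterministic policies, and let $x_0$ be the initial state.

**Assumption 1.** There are a set $\mathcal T$ of $d$ triples $(x,u,y)$ and a number $p_{\min}>0$ such that every $\theta\in\Theta$ vanishes off $\mathcal T$ and is at least $p_{\min}$ on $\mathcal T$. The chain is irreducible under every $\pi\in\Pi_{sd}$.

These are the structural assumptions of Mete et al. (2020). We need no gap between policies, and $\Theta$ is otherwise an arbitrary nonempty set.

All vectors, including $r$ and $\log\theta$, are indexed by $\mathcal T$. Sums over $y$ run over allowed transitions, and $\|\cdot\|$ is the Euclidean norm. Write

$$\tau(z):=\langle z,\mathbf 1\rangle,\qquad \Delta:=\{z\ge0:\tau(z)=1\},\qquad R_\theta(z):=\tau(z)J^\star(\theta)-\langle z,r\rangle .$$

The regret is $R_\theta(n(T))$, and each transition changes it by at most one. We call a vector $a$ *substochastic* if $\sum_ye^{a(x,u,y)}\le1$ for all $(x,u)$.

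A history $h$ is a finite path in $\mathcal T$ starting at $x_0$. Its count vector is $n(h)$. A learning rule $\phi$ assigns a distribution on $U$ to every history. Let $\phi(h)$ be the product of the probabilities that it gives to the actions in $h$. Then (2) holds with $N_\phi(n):=\sum_{h:\,n(h)=n}\phi(h)$.

**Definition 1 (Growth rate).** For $a\in\mathbb R^d$ and $\pi\in\Pi_{sd}$, let $M_{a,\pi}$ be the matrix with entries $e^{a(x,\pi(x),y)}$ on allowed transitions and zero elsewhere. With $\operatorname{spr}$ denoting spectral radius, set

$$H(a):=\min_{\pi\in\Pi_{sd}}\log\operatorname{spr}(M_{a,\pi}),$$

and let $\pi_a$ be a minimizer.

**Definition 2 (Admissible index).** An *index* is a lower semicontinuous function $G:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $G(0)=0$ and $G(z)\ge-c\|z\|$ for some $c\ge0$. A vector $a$ is a *subgradient* at $z$ if $G(z)<\infty$ and

$$G(z+\xi)\ge G(z)+\langle a,\xi\rangle-o(\|\xi\|)\qquad\text{as }\xi\to0 .$$

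The index is *admissible* if $H(a)\le0$ for every subgradient at every point. It is *homogeneous* if $G(sz)=sG(z)$ for all $s>0$.

Admissibility is a local condition and depends only on the support $\mathcal T$. Convexity is not required.

**Definition 3 (Profile).** The profile of a sequence of learning rules $(\phi_j)$ is

$$G(z):=\liminf_{j\to\infty,\ n/j\to z}\Big(-\frac1j\log N_{\phi_j}(n)\Big).$$

This means the smallest limit along sequences $j_i\to\infty$ and $n_i\in\mathbb Z^d$ with $n_i/j_i\to z$. By a diagonal argument, the smallest limit exists and $G$ is lower semicontinuous.

**Definition 4 (Regret function).** Put $I^G_\theta(z):=G(z)-\langle z,\log\theta\rangle$. For $E>0$, let

$$f(E):=\inf_{G\text{ admissible}}\ \sup\big\{R_\theta(z):\ \theta\in\Theta,\ z\in\Delta,\ I^G_\theta(z)<E\big\}.\tag{3}$$

## 3. The Index-Based Learning Algorithm

The algorithm takes an index $G$ and works in episodes. At the start of episode $k$, with current counts $n$, it determines:

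(i) fictitious counts $z_k$, which minimize the index plus a penalty for differing from $n$;

(ii) a vector $a_k$, obtained from the gradient of the penalty;

(iii) the policy $\pi_{a_k}$, which it applies throughout the episode.

We use two versions.

**Algorithm I.** Episode $k$ lasts $k$ steps. With $\beta_k:=k^{3/2}$, the vector $z_k$ attains the minimum in

$$F_k(n):=\min_z\Big\{G(z)+\frac{\|n-z\|^2}{2\beta_k}\Big\},\qquad\text{and}\qquad a_k:=\frac{n-z_k}{\beta_k}.\tag{4}$$

**Algorithm II.** This version uses a horizon $T\ge2$ and an accuracy $\sigma\in(0,1/2)$. An episode ends when the chain next visits $x_0$ or after $m$ steps, whichever comes first. The number $m=O(\log T)$ is given by Lemma 4. Put

$$\kappa:=1-\sigma,\qquad \eta:=\frac{\sigma p_{\min}}{2m},\qquad \mu:=\frac{m}{\sigma^2T}.$$

Choose a finite set $\Theta_0\subset\Theta$ in which every $\theta\in\Theta$ has a *neighbor* $\theta'$, meaning that

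$$\|\log\theta-\log\theta'\|_\infty\le1/T,\qquad |J^\star(\theta)-J^\star(\theta')|\le1/T .$$

Taking one model from each nonempty cell of a grid gives $M:=|\Theta_0|$ with $\log M=O(\log T)$. Define

$$S(\zeta):=\frac1\eta\log\sum_{\theta\in\Theta_0}e^{\eta\langle\zeta,\log\theta\rangle},\qquad \chi(y):=\sqrt{T^2+y^2/\sigma^2}-T,$$

$$\Xi(\zeta):=\chi(\tau(\zeta))+\chi(\langle\zeta,r\rangle),\qquad P(n,z):=S(n-\kappa z)+\kappa\,\Xi(n-z).$$

The vector $z_k$ attains the minimum in

$$F(n):=\min_z\{\kappa TG(z/T)+P(n,z)\},\qquad\text{and}\qquad a_k:=\nabla S(n-\kappa z_k)+\nabla\Xi(n-z_k).\tag{5}$$

The first term of $a_k$ is the logarithm of a geometric mean of the models. The weights are tempered likelihoods, biased by the fictitious counts. Where the weighted models disagree, their geometric mean loses mass and $H$ decreases, so $\pi_{a_k}$ favors informative actions. The second term tilts the model by a multiple of the reward.

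**An RBMLE description of Algorithm I.** For $\lambda>0$, let

$$a_\theta:=\log\theta+\lambda\big(J^\star(\theta)\mathbf 1-r\big),\qquad G_\lambda(z):=\sup_{\theta\in\Theta}\langle a_\theta,z\rangle .$$

At time $t$, the quantity $\langle a_\theta,n(t)\rangle$ is the log-likelihood plus $\lambda tJ^\star(\theta)$, up to a term independent of $\theta$. Thus $G_\lambda$ is the RBMLE objective with $\alpha(t)=\lambda t$. Let $\mathcal A_\lambda$ be the closed convex hull of the vectors $a_\theta$. For $G=G_\lambda$, convex duality turns (4) into

$$a_k=\arg\max_{a\in\mathcal A_\lambda}\Big\{\langle a,n\rangle-\frac{\beta_k}2\|a\|^2\Big\}.$$

This is a regularized RBMLE over geometric means of models, followed by risk-sensitive certainty equivalence in the spirit of Whittle (1990).

## 4. Preliminary Results

The four lemmas below are proved in the appendices. The first collects standard facts on risk-sensitive control (Howard and Matheson, 1972).

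**Lemma 1.** Let $B(a):=|X|(2\|a\|_\infty+\log|X|)$. There is a function $v>0$, with $v(x_0)=1$ and $\max v/\min v\le e^{B(a)}$, such that

$$e^{H(a)}v(x)=\min_u\sum_ye^{a(x,u,y)}v(y).\tag{6}$$

The minimum is attained at $\pi_a(x)$. Moreover:

(a) For any rule and starting state, the sum of $\phi(\omega)e^{\langle a,n(\omega)\rangle}$ over paths $\omega$ of length $t$ is at least $e^{tH(a)-B(a)}$. Under $\pi_a$ it is at most $e^{tH(a)+B(a)}$.

(b) $H$ is nondecreasing, and $H(a+c\mathbf 1)=H(a)+c$. If $a'$ is substochastic and $\kappa\in(0,1)$, then $H(\kappa a+(1-\kappa)a')\le\kappa H(a)$.

**Lemma 2.** Suppose that every subgradient $a$ of the index $G$ satisfies $H(a)\le\Lambda$. If step $t$ belongs to episode $k$ of Algorithm I, then

$$\sum_{\tau(n)=t}N_\phi(n)e^{F_k(n)}\le\exp\big(\Lambda t+Ct^{3/4}\big).$$

Here $C$ depends only on $|X|$ and the constant $c$ of Definition 2.

The next two lemmas concern Algorithm II. In Lemma 3, the same vector $s$ bounds the curvature of $S$ from above and the mass lost by the geometric mean from below.

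**Lemma 3.** Let $b=\nabla S(\zeta)$ and $g=\nabla\Xi(\zeta')$. There is a vector $s\ge0$ such that $b+s$ is substochastic and the following holds. For every $\xi\ge0$ with $\tau(\xi)\le m$, and every $t\in[-1,1]$,

$$S(\zeta+t\xi)\le S(\zeta)+t\langle\xi,b\rangle+t^2\sigma\langle\xi,s\rangle,\qquad \Xi(\zeta'\pm\xi)\le\Xi(\zeta')\pm\langle\xi,g\rangle+\mu\tau(\xi).$$

Also $\|b\|_\infty,\|s\|_\infty\le\log(1/p_{\min})$ and $\|g\|_\infty\le2/\sigma$.

**Lemma 4.** Let $A:=2\log(1/p_{\min})+2/\sigma$. There are a positive integer $m=O(\log T)$ and a function $\psi\ge1$ on $X$, with $\psi(x_0)=1$, such that the following hold for every $a$ within $A$ of a constant vector in the maximum norm.

(a) If $H(a)\le0$, then $\sum_\omega e^{\langle a,n(\omega)\rangle}\psi(x_\omega)\le(1+1/T)\psi(x)$. The sum runs over the possible episodes $\omega$ of $\pi_a$ started at $x$, and $x_\omega$ is the final state of $\omega$.

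(b) Let $\Omega$ be the set of paths from $x_0$ that end at their first return to $x_0$ and have length at most $m$. If some rule has $\sum_{\omega\in\Omega}\phi(\omega)e^{\langle a,n(\omega)\rangle}\le1$, then $H(a)\le1/T$.

The constant in $O(\log T)$ depends only on $\sigma$, $|X|$ and $p_{\min}$.

## 5. Regret Analysis

We first determine which large deviation guarantees are achievable.

**Theorem 1.**

(a) The profile of any sequence of learning rules is an admissible index. It is homogeneous if the sequence is constant.

(b) Let $G$ be admissible, and let $\phi_j$ be Algorithm I with the index $jG(\cdot/j)$. The profile of $(\phi_j)$ is at least $G$. If $G$ is homogeneous, then $\phi_j$ does not depend on $j$.

**Proof.** (a) Let $G$ be the profile. By (2), $G(z)\ge\langle z,\log\theta\rangle$ for every $\theta\in\Theta$. Since $N_{\phi_j}(0)=1$, we get $G(0)=0$, so $G$ is an index.

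Let $a$ be a subgradient at $z$, and fix $\gamma>0$. Take a subsequence of $j$ and counts $n_j$ that attain $G(z)$ in Definition 3. Put $t=\lfloor\gamma j\rfloor$. Applying Lemma 1(a) after each history with counts $n_j$ gives

$$\sum_{\xi\ge0,\ \tau(\xi)=t}N_{\phi_j}(n_j+\xi)\,e^{\langle a,\xi\rangle}\ge N_{\phi_j}(n_j)\,e^{tH(a)-B(a)}.$$

The sum has at most $(t+1)^d$ terms. Let $\xi_j$ index the largest, and pass to a subsequence along which $\xi_j/j\to\xi\in\gamma\Delta$. Then

$$G(z+\xi)\le G(z)+\langle a,\xi\rangle-\gamma H(a).$$

Since $a$ is a subgradient, letting $\gamma\to0$ gives $H(a)\le0$.

For a constant sequence, replacing $j$ by $\lceil j/s\rceil$ in Definition 3 gives $G(sz)\le sG(z)$. The same inequality for $1/s$ gives equality.

(b) Rescaling preserves the set of subgradients and the constant $c$. By Lemma 2, as $n/j\to z$,

$$-\frac1j\log N_{\phi_j}(n)\ge\min_\zeta\Big\{G(\zeta)+\frac j{2\beta_k}\|n/j-\zeta\|^2\Big\}-O(j^{-1/4}),$$

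where $\beta_k=O(j^{3/4})$. Along any subsequence on which the minimum is bounded above, the linear lower bound on $G$ forces the minimizers to converge to $z$. Lower semicontinuity gives the claim. ∎

There are only polynomially many count vectors of length $j$. By compactness, a sequence with profile $G$ therefore satisfies

$$\limsup_j\frac1j\log\mathbb P^{\phi_j}_\theta\big(n(j)/j\in\mathcal K\big)\le-\inf_{z\in\mathcal K}I^G_\theta(z)\qquad\text{for closed }\mathcal K\subset\Delta.\tag{7}$$

Taking $\mathcal K=\Delta$ and using Theorem 1(b) shows that the set in (3) is never empty.

Theorem 1 concerns probabilities that are exponentially small in $T$. The main result shows that the same inequality governs much larger probabilities.

**Theorem 2.** For every $\rho\in(0,1)$ there is a constant $C$, depending only on $\rho$, $|X|$, $|U|$ and $p_{\min}$, with the following property. For every class $\Theta$ satisfying Assumption 1, every $T\ge2$ and every $L\ge C\log^2T$,

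$$Tf\Big((1-\rho)\frac LT\Big)-\rho\sqrt{L(T+L)}\ \le\ R^\star(T,e^{-L})\ \le\ Tf\Big((1+\rho)\frac LT\Big)+\rho\sqrt{L(T+L)}.$$

Algorithm II, with a suitable index, attains the upper bound.

In particular, $R^\star(T,e^{-TE})/T\to f(E)$ at every continuity point of the nondecreasing function $f$. Also, the smallest $c$ for which $R^\star\le(c+o(1))\sqrt{TL}$ throughout the range $\log^2T\ll L\ll T$ is $\limsup_{E\downarrow0}f(E)/\sqrt E$.

**Proof.** Take $\sigma=\rho/10$ in Algorithm II, and put

$$D:=2\sigma\sqrt{L(T+L)},\qquad e_T:=4+2m+\mu T+2\eta^{-1}\log M=O(\log^2T).$$

Choose $C$ so that $e_T\le\sigma L$. The definitions of $\chi$ and $S$ give

$$\Xi(\zeta)<2L\ \Longrightarrow\ |\tau(\zeta)|<D\ \text{ and }\ |R_\theta(\zeta)|<2D\ \text{ for all }\theta,\tag{8}$$

$$S(\zeta)\ge\langle\zeta,\log\theta'\rangle\qquad\text{for all }\theta'\in\Theta_0.\tag{9}$$

*(i) Choice of the index.* Let $E=(1+\rho)L/T$ and $\gamma=f(E)+1/T$. Choose an admissible index for which the supremum in (3) is at most $\gamma$. Let $(\phi_j)$ be the rules given by Theorem 1(b), and let $G$ be their profile. Then $G$ is admissible, equals $+\infty$ off the nonnegative orthant, and has $I^G_\theta\ge0$. We claim that, for all $z$ and $\theta$,

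$$R_\theta(z)>\gamma+|\tau(z)-1|\ \Longrightarrow\ I_\theta^G(z)\ge E.\tag{10}$$

Choose $\gamma'$ strictly between $\gamma$ and $R_\theta(z)-|\tau(z)-1|$. When $n/j$ is close to $z$, any trajectory that passes through the counts $n$ has $R_\theta(n(j))\ge\gamma'j$. By (7), this event has probability at most $e^{-j(E-o(1))}$. Now (2) gives (10).

We run Algorithm II with this $G$. By (9), for every $\theta'\in\Theta_0$,

$$\kappa TG(z/T)+P(n,z)\ge\langle n,\log\theta'\rangle+\kappa\big[TI^G_{\theta'}(z/T)+\Xi(n-z)\big].\tag{11}$$

The right side tends to infinity as $z$ grows in the orthant. Hence the minimum in (5) is attained.

*(ii) One episode.* Consider an episode that starts with counts $n$ in state $x$. Write $a_k=b+g$ for the two terms in (5). Minimality of $z_k$ makes $a_k$ a subgradient of $G$ at $z_k/T$, so $H(a_k)\le0$.

Let $\xi$ be the counts of the episode. Using $z_k$ as a candidate in $F(n+\xi)$, Lemma 3 gives

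$$F(n+\xi)-F(n)-\mu\tau(\xi)\le\langle\xi,b+\sigma s+\kappa g\rangle=\kappa\langle\xi,a_k\rangle+\sigma\langle\xi,b+s\rangle .$$

Since $b+s$ is substochastic, $\sum_\omega e^{\langle n(\omega),b+s\rangle}\le1$, where $\omega$ ranges over the possible episodes. Hölder's inequality and Lemma 4(a) therefore give

$$\sum_\omega e^{F(n+n(\omega))-\mu\tau(n(\omega))}\psi(x_\omega)^\kappa\le(1+1/T)\,e^{F(n)}\psi(x)^\kappa .$$

Stop at the first episode boundary later than $T-m$. This boundary is no later than $T$, and at most $T$ episodes precede it. We also have $F(0)\le S(0)=\eta^{-1}\log M$. Summing over the stopped histories $h$ of the algorithm yields

$$\sum_he^{F(n(h))}\le\exp\big(1+\mu T+\eta^{-1}\log M\big)\le e^{e_T-1}.\tag{12}$$

*(iii) The upper bound.* Fix $\theta$ with neighbor $\theta'$, and suppose that

$$R_\theta(n(T))>T\gamma+3D+2m+1.\tag{13}$$

The stopped counts $n$ then satisfy $R_{\theta'}(n)>T\gamma+3D+m$.

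Consider any $z$. Either $\Xi(n-z)\ge2L\ge TE$, or (8) gives

$$R_{\theta'}(z)>T\gamma+D+m\ge T\gamma+|\tau(z)-T|.$$

In the latter case, (10) gives $I^G_{\theta'}(z/T)\ge E$. The bracket in (11) is thus at least $TE$ in both cases, and

$$F(n)\ge\langle n,\log\theta\rangle-1+\kappa TE.$$

A stopped history of this deterministic algorithm has probability $e^{\langle n,\log\theta\rangle}$. By (12), the event (13) has probability at most $\exp(e_T-\kappa(1+\rho)L)\le e^{-L}$. The threshold in (13) is at most $Tf(E)+7\sigma\sqrt{L(T+L)}$, which proves the upper bound.

*(iv) From a learning rule to an index.* Suppose that a rule $\phi$ has $\mathbb P_\theta(R_\theta(n(T))>R)\le e^{-L}$ for all $\theta$. For a history $h$ of any length, define

$$W(h):=\frac1M\sum_{\theta\in\Theta_0}e^{\langle n(h),\log\theta\rangle}\Big[1+e^L\,\mathbb P_\theta\big(R_\theta(n(T))>R\mid h\big)\Big].$$

The conditional probability is computed by continuing $\phi$ from $h$. It is an indicator once $h$ has length at least $T$. We have $W(\emptyset)\le2$ and

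$$W(h)=\sum_u\phi(u\mid h)\sum_yW(huy).\tag{14}$$

Let $W(n)$ be the minimum of $W(h)$ over histories that have counts $n$ and end at $x_0$. Below, $n$ ranges only over the counts of such histories, including $n=0$. Define

$$\widetilde G(z):=\min_n\{\kappa\log W(n)+P(z,n)\},\qquad z\in\mathbb R^d.\tag{15}$$

If $R_{\theta'}(n)>R+|\tau(n)-T|$, then the conditional probability for $\theta'$ equals one. By (9), for every $\theta'\in\Theta_0$ the expression minimized in (15) is therefore at least

$$\langle z,\log\theta'\rangle-\log M+\kappa\Big[L\cdot\mathbb 1\{R_{\theta'}(n)>R+|\tau(n)-T|\}+\Xi(z-n)\Big].\tag{16}$$

In particular, the minimum is attained. The functions $P(\cdot,n)$ have a common Lipschitz constant, so $\widetilde G$ is Lipschitz. Also $\widetilde G(0)\le\log2+\eta^{-1}\log M$.

*(v) Admissibility.* Let $a$ be a subgradient of $\widetilde G$ at $z$. Let $n$ attain (15), and let $h$ attain $W(n)$. The smooth function $\kappa\log W(n)+P(\cdot,n)$ touches $\widetilde G$ from above at $z$. Hence

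$$a=b+\kappa g,\qquad\text{where }b=\nabla S(z-\kappa n),\quad g=\nabla\Xi(z-n).$$

Let $\omega\in\Omega$ have counts $\xi$. Minimality of $n$ and Lemma 3 give

$$\log\frac{W(h\omega)}{W(h)}\ge\frac{P(z,n)-P(z,n+\xi)}\kappa\ge\langle\xi,a'\rangle,\qquad a':=b+g-\sigma s-\mu\mathbf 1 .$$

Iterating (14) and discarding the paths that have not returned within $m$ steps gives

$$W(h)\ge\sum_{\omega\in\Omega}\phi(\omega\mid h)W(h\omega)\ge W(h)\sum_{\omega\in\Omega}\phi(\omega\mid h)e^{\langle a',n(\omega)\rangle}.$$

Lemma 4(b) now yields $H(a')\le1/T$. Coordinatewise,

$$a\le\kappa a'+\sigma(b+s)+\mu\mathbf 1,$$

so Lemma 1(b) gives $H(a)\le1/T+\mu$. It follows that

$$G(z):=\frac{\widetilde G(Tz)-\widetilde G(0)}T-\Big(\frac1T+\mu\Big)\tau(z)$$

is an admissible index.

*(vi) The lower bound.* Let $z\in\Delta$ and $\theta\in\Theta$ satisfy $TR_\theta(z)>R+3D+1$, and let $\theta'$ be a neighbor of $\theta$. For each $n$, either $\Xi(Tz-n)\ge2L$, or (8) gives

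$$R_{\theta'}(n)>R+D>R+|\tau(n)-T|.$$

At the point $Tz$, the bracket in (16) is thus at least $L$ for every $n$. Consequently,

$$TI^G_\theta(z)\ge\kappa L-e_T\ge(1-\rho)L.$$

By (3), $Tf((1-\rho)L/T)\le R+3D+1\le R+\rho\sqrt{L(T+L)}$. ∎

We turn to rules that do not know the horizon. Let $f_\infty(E)$ be the infimum of the numbers $\gamma$ for which a single rule satisfies

$$\limsup_T\frac1T\log\mathbb P_\theta\big(R_\theta(n(T))>\gamma T\big)\le-E\qquad\text{for every }\theta\in\Theta.\tag{17}$$

Define the explicit quantities

$$\Gamma(\lambda):=\max_{a\in\mathcal A_\lambda}H(a),\qquad \bar f(E):=\inf_{\lambda>0}\frac{\Gamma(\lambda)+E}\lambda .$$

**Theorem 3.** Let $E>0$ and $\lambda>0$.

(a) $f_\infty(E)$ is given by (3), with the infimum restricted to homogeneous admissible indices.

(b) Algorithm I with the RBMLE index $G_\lambda$ satisfies

$$\sup_\theta\log\mathbb E_\theta e^{\lambda R_\theta(n(T))}\le T\Gamma(\lambda)+O(T^{3/4}).$$

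For every rule, the left side is at least $T\Gamma(\lambda)-O(1)$.

(c) $\tfrac12\bar f(E)\le f_\infty(E)\le\bar f(E)$, and the rules in (b) give the upper bound.

**Proof.** (a) Suppose that a rule satisfies (17). Its profile is homogeneous and admissible. By (2), it has $I^G_\theta(z)\ge E$ for every $z\in\Delta$ with $R_\theta(z)>\gamma$. Conversely, given a homogeneous admissible index with this property, Theorem 1(b) and (7) yield (17) for every threshold above $\gamma$.

(b) By (2), $\mathbb E_\theta e^{\lambda R_\theta(n(T))}=Z_T(a_\theta)$, where

$$Z_T(a):=\sum_{\tau(n)=T}N_\phi(n)e^{\langle a,n\rangle}.$$

All subgradients of $G_\lambda$ lie in $\mathcal A_\lambda$, and $F_k(n)\ge\langle a_\theta,n\rangle-\beta_k\|a_\theta\|^2/2$. Lemma 2 gives the upper bound. For the lower bound, $\log Z_T$ is convex and continuous, so its supremum over the $a_\theta$ equals its maximum over $\mathcal A_\lambda$. Now apply Lemma 1(a).

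(c) The upper bound follows from (b) and Markov's inequality.

For the lower bound, fix $\theta$ and let $h_\theta$ solve its average reward optimality equation (Puterman, 1994, Chapter 8). Under any rule, $R_\theta(n(t))-h_\theta(x(t))$ is a submartingale with bounded increments, where $x(t)$ is the state after $t$ steps. By Azuma's inequality, given any history at time $t\le t'$,

$$R_\theta(n(t'))\ge R_\theta(n(t))-O(\sqrt{t'})\quad\text{with probability at least }1/2.$$

In particular, (17) forces $\gamma\ge0$.

Suppose that (17) holds. Take $\gamma'>\gamma$ and $\lambda=E/\gamma'$. For $y\ge\gamma'$, put $t'=\lceil yt/\gamma'\rceil$. For large $t$,

$$\mathbb P_\theta\big(R_\theta(n(t))\ge yt\big)\le2\,\mathbb P_\theta\big(R_\theta(n(t'))>\gamma t'\big)\le e^{-\lambda yt+o(t)}.$$

The regret is at most $t$. Summing over a fine finite grid of values of $y$ gives $\limsup t^{-1}\log Z_t(a_\theta)\le\lambda\gamma'=E$. Convexity extends this bound to finite convex combinations of the $a_\theta$. Lemma 1(a) and continuity of $H$ give $\Gamma(\lambda)\le E$. Hence $\bar f(E)\le2\gamma'$. ∎

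## 6. Examples

Two simpler formulas might be expected to give $f$. We show that neither does, even up to a universal constant.

Both examples are Bernoulli bandits. The state in $X=\{0,1\}$ is the last outcome, $r(x,u,y)=y$, and transitions do not depend on $x$. For vectors $a$ that do not depend on $x$, we have $H(a)=\min_u\log\sum_ye^{a(u,y)}$. We write $\mathrm{kl}$ for binary relative entropy.

**Exponential moments do not determine $f$.** Take one arm of known mean $1/2$ and $K\ge4$ further arms. In model $0$ these have mean $1/4$. In model $i$, arm $i$ has mean $3/4$ instead.

Pulling every arm $O(L+\log K)$ times and then committing gives regret $O(K(L+\log K)+\sqrt{TL})$ with probability $1-e^{-L}$, by Hoeffding's inequality. Theorem 2 gives $f(E)=O(KE+\sqrt E)$.

Now put total weight $w=\min(1,K\lambda/4)$ uniformly on models $1,\dots,K$, and the rest on model $0$. Let $a\in\mathcal A_\lambda$ be the corresponding average. Jensen's inequality under model $0$, together with $\mathrm{kl}(1/4,3/4)<1$, gives $\log\sum_ye^{a(u,y)}\ge\lambda w/4$ for every arm. Hence

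$$\bar f(E)\ge\min\big(\sqrt{KE}/2,\ 1/4\big).$$

At $E=K^{-2}$, both $\bar f$ and $f_\infty$ exceed $f$ by a factor of order at least $\sqrt K$.

**Stationary deviations do not determine $f$.** The analogue here of the constrained decision-estimation coefficient of Foster et al. (2023) is

$$f_{\rm st}(E):=\sup_q\inf_\nu\sup\Big\{J^\star(\theta)-\sum_u\nu_uq_u:\ \theta\in\Theta,\ \sum_u\nu_u\mathrm{kl}(q_u,\theta_u)\le E\Big\}.$$

Here $q$ is a vector of means, $\nu$ is a distribution on arms, and an empty supremum counts as zero. Take $K\ge2$ arms. In model $i$, arm $i$ has mean $1-p$ and the others have mean $p$. Fix $0<\gamma<1/(K+1)$, let $p$ be small, and set $E=\mathrm{kl}(\gamma,p)$.

We have $f_{\rm st}(E)\le\gamma$, by three cases:

- If some $q_u\ge1-\gamma$, playing $u$ loses at most $\gamma$.
- If some $q_u\in(\gamma,1-\gamma)$, playing $u$ excludes every model.
- Otherwise, uniform play gives every model a divergence of at least $\mathrm{kl}(1-\gamma,p)/K>E$.

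On the other hand, fix any rule and $t\le T$. If the first $t$ pulls all fail, some arm has been pulled at most $t/K$ times. In some model, the event that they all fail thus has probability at least $K^{-1}p^{t/K}(1-p)^t$. It forces regret at least $t-pT$. Taking $t/T$ just below $K\gamma$ in Theorem 2 gives $\liminf_{p\to0}f(E)\ge K\gamma$.

## 7. Concluding Remarks

RBMLE was introduced to correct the tendency of certainty equivalence to stop learning. Its objective is one member of a larger family of indices. The admissible members of that family account for every large deviation guarantee that a learning rule can offer, and they determine the minimax high-probability regret to first order. Neither randomization nor forced exploration is needed to attain it.

The results have limits. The function $f$ is characterized by a differential inequality, and we have no closed form or efficient method for computing it in general. The constant $C$ in Theorem 2 is large, and the theorem does not cover fixed $\delta$ or expected regret. It remains open whether $\log^2T$ can be replaced by $\log T$, and whether irreducibility under every policy can be weakened to communication.

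## Appendix A. Proof of Lemma 1

Let $v$ be the Perron vector of the irreducible matrix $M_{a,\pi_a}$, normalized at $x_0$. Suppose that another action gave a strictly smaller value in (6) at some state. Changing $\pi_a$ there would give a policy $\pi$ with $M_{a,\pi}v\le e^{H(a)}v$, strictly in one coordinate. Multiplying by the positive left Perron vector of $M_{a,\pi}$ would contradict the minimality of $H(a)$. This proves (6).

Row sums give $H(a)\le\|a\|_\infty+\log|X|$. Along each transition $x\to y$ of $\pi_a$, equation (6) therefore gives $v(y)\le|X|e^{2\|a\|_\infty}v(x)$. Any two states are joined by fewer than $|X|$ such transitions, which bounds $\max v/\min v$.

Iterating (6) proves (a). The first two claims of (b) follow from Definition 1. For the last, Hölder's inequality gives, with $u=\pi_a(x)$,

$$\sum_ye^{\kappa a(x,u,y)+(1-\kappa)a'(x,u,y)}v(y)^\kappa\le\big(e^{H(a)}v(x)\big)^\kappa .$$

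This bounds the spectral radius under $\pi_a$ by $e^{\kappa H(a)}$. ∎

## Appendix B. Proof of Lemma 2

The minimum in (4) exists by lower semicontinuity and the linear lower bound on $G$. Minimality makes $a_k$ a subgradient at $z_k$, so $H(a_k)\le\Lambda$.

Comparing $z_k=n-\beta_ka_k$ with the candidate $z=0$ gives

$$\frac{\beta_k}2\|a_k\|^2\le c\|n\|+c\beta_k\|a_k\|+\frac{\|n\|^2}{2\beta_k}.$$

Since $\|n\|\le k^2/2$, it follows that $\|a_k\|\le2c+\|n\|/\beta_k\le2c+\sqrt k$.

If the next $i\le k$ steps have counts $\xi$, the candidate $z_k$ gives

$$F_k(n+\xi)\le F_k(n)+\langle a_k,\xi\rangle+\sqrt k/2.$$

By Lemma 1(a), the sum of $e^{F_k(n+\xi)}$ over these continuations is at most $\exp(F_k(n)+\Lambda i+O(\sqrt k))$. Finally, $F_{k+1}\le F_k$, $F_1(0)\le0$ and $k\le2\sqrt t$. Multiplying over episodes proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Let $w$ be the distribution on $\Theta_0$ proportional to $e^{\eta\langle\zeta,\log\theta\rangle}$. Then $b=\mathbb E_w\log\theta$. For $e\in\mathcal T$, set

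$$s_e:=\frac{p_{\min}}2\operatorname{Var}_w(\log\theta_e).$$

The second derivative of $t\mapsto\log\mathbb E_w\theta_e^t$ is the variance of $\log\theta_e$ under a tilted law. For $t\in[0,1]$, that law has density at least $p_{\min}$ with respect to $w$, so the variance is at least $2s_e$. Taylor's theorem gives $\log\mathbb E_w\theta_e\ge b_e+s_e$. Thus $b+s$ is substochastic. The bounds on $b$ and $s$ follow from $\log p_{\min}\le b_e\le b_e+s_e\le0$.

The variable $Y=\eta t\langle\xi,\log\theta-b\rangle$ has mean zero under $w$, and $|Y|\le\eta m\log(1/p_{\min})\le1$. Using $e^Y\le1+Y+Y^2$ and the Cauchy–Schwarz inequality,

$$\frac1\eta\log\mathbb E_we^Y\le\frac1\eta\mathbb E_wY^2\le\eta t^2m\sum_e\xi_e\operatorname{Var}_w(\log\theta_e)=t^2\sigma\langle\xi,s\rangle .$$

This is the inequality for $S$. The claims on $\Xi$ follow from $|\chi'|\le1/\sigma$, $0\le\chi''\le1/(\sigma^2T)$ and $0\le\langle\xi,r\rangle\le\tau(\xi)\le m$. ∎

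## Appendix D. Proof of Lemma 4

Adding a constant to $a$ does not change $v$ in (6). Hence $\max v/\min v\le e^B$, where $B:=|X|(2A+\log|X|)$. Define the transition kernel

$$q(x,u,y):=\frac{e^{a(x,u,y)}v(y)}{\sum_{y'}e^{a(x,u,y')}v(y')}.$$

On $\mathcal T$ it is at least $q_0:=e^{-2A-B}/|X|$. By (6),

$$e^{a(x,u,y)}\ge e^{H(a)}\,q(x,u,y)\,\frac{v(x)}{v(y)},\qquad\text{with equality if }u=\pi_a(x).\tag{18}$$

Let $X_0=\{x_0\}$. Form $X_{i+1}$ by adding to $X_i$ every state at which each action has a successor in $X_i$. These sets exhaust $X$ within $|X|-1$ steps. Otherwise some policy would keep the chain in the complement forever, contrary to irreducibility.

Under $q$ and any rule, the chain therefore visits $x_0$ in the next $|X|$ steps with probability at least $q_0^{|X|}$. We can thus choose $m=O(\log T)$ so that the probability of no visit in $m$ steps is at most $e^{-2B}/(2T)$. Set $\psi(x_0)=1$, and $\psi=e^B$ elsewhere.

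(a) By (18), the sum is at most

$$v(x)\,\mathbb E_q\Big[\frac{\psi(x_\omega)}{v(x_\omega)}\Big]\le\psi(x)\Big(1+\frac1{2T}\Big).$$

(b) We may assume that $H(a)>0$. Every path in $\Omega$ has length at least one, and the factors $v$ in (18) cancel along it. The sum is therefore at least $e^{H(a)}(1-1/(2T))$. Since it is at most one, $H(a)\le1/T$. ∎
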